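\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observ}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dSL}{\delta_{\mathrm{SL}}}
\newcommand{\dall}{\delta_{\mathrm{all}}}
\newcommand{\Assume}[1]{\textbf{(A#1)}}
\DeclareMathOperator{\tr}{tr}

\title{Acute stencils of polynomial size and the limits of\\
Dial-like methods in high dimensions.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semi-Lagrangian discretization of the Eikonal equation can be solved by a
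Dial-like method if its stencil is acute. Vladimirsky showed that the bucket
width is then governed by $\cos\beta$, where $\beta$ is the largest angle in
the stencil. The classical acute stencil in $\R^n$ has $3^n-1$ nodes.
We construct an acute triangulated stencil with $n(n+3)/2$ nodes by realizing
the associahedron with obtuse dihedral angles.
If simplexes may overlap, we prove that the best value of $\cos\beta$
attainable with $N\ge n^K$ nodes is of order $\min\{1,(\log N)/n\}$, where $K$
is an absolute constant.
For consistent schemes with arbitrary transition costs and $N\ge Kn$ nodes,
the best ratio of bucket width to stencil radius is of order
$\min\{1,\sqrt{\log(N/n)/n}\}$.
On a Cartesian grid, such costs give a bucket width independent of $n$ using
only $O(n)$ of the $3^n-1$ surrounding gridpoints.
\end{abstract}

\section{Introduction.}
\label{s:intro}

Many discretizations of the Eikonal equation $\|\nabla u(x)\|f(x)=1$ are the
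dynamic programming equations of a controlled Markov chain. If each value
depends only on smaller values, a Dijkstra-like method finds them one at a time.
If each value exceeds those it depends on by a fixed $\delta>0$, a Dial-like
method can accept a whole ``bucket'' of width $\delta$ at once.
This removes the need for sorting and allows parallel updates.

Tsitsiklis introduced methods of both kinds for a Cartesian grid of step $h$ in
$\R^n$ \cite{Tsi}. His Dijkstra-like method uses $2n$ neighbors of each
gridpoint. His Dial-like method uses $3^n-1$ neighbors and, at unit speed, has
buckets of width $h/\sqrt n$.
Vladimirsky placed both methods in the framework of Multimode Stochastic
Shortest Path problems (MSSPs) \cite{Vlad}. He proved that a stencil with
shortest edge $h$ and largest angle $\beta<\pi/2$ admits buckets of width
$h\cos\beta/\max f$. He also pointed out that one can usually widen the buckets
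by adding nodes, at the price of more work per step, and left the best balance
as an open question \cite[Section 4]{Vlad}.

We study how this balance depends on the dimension. There are three things to
decide: how many neighbors are needed to make $\cos\beta$ positive, how large it
can be made with $N$ neighbors, and whether the other transition costs
permitted in an MSSP can do better. Section \ref{s:setting} gives the
definitions and proves upper bounds on the bucket width, which follow quickly
from a classical volume estimate. Our main contribution consists of the
following constructions.

\begin{itemize}
\item
For every $n\ge2$ there is an acute \emph{triangulated} stencil with
$n(n+3)/2$ nodes and $\cos\beta\sim2\pi^2/n^3$ (Theorem \ref{thm:assoc}).
The smallest earlier example that we know in the literature is derived from the
work of Adiprasito, Avvakumov and Karasev \cite{AAK} and has
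$e^{O(\sqrt n\log n)}$ nodes; see Remark \ref{rem:prior}.
\item
If the simplexes may overlap, as is allowed in \cite{Vlad}, then for $N\ge n^K$
the best $\cos\beta$ is of order $\min\{1,(\log N)/n\}$
(Theorem \ref{thm:overlap}).
\item
If all consistent transition costs are allowed, then for $N\ge Kn$ the best
ratio of bucket width to stencil radius is of order
$\min\{1,\sqrt{\log(N/n)/n}\}$ (Theorem \ref{thm:general}).
This order is attained with a single mode, whose update is a semidefinite program.
\item
With such costs, $O(n)$ of Tsitsiklis' $3^n-1$ neighbors suffice for a bucket
width of at least $h/700$ in every dimension. No consistent scheme on these
neighbors has a width above $h$ (Theorem \ref{thm:grid}).
\end{itemize}

In the first three results the nodes may be placed anywhere in $\R^n$;
Corollary \ref{cor:lattice} moves the first stencil onto a grid.
The second and third results show that the formula $h\cos\beta$ is far from the
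limit of the MSSP framework. A ratio of order $n^{-1/2}$ takes
$e^{\Theta(\sqrt n)}$ nodes with the semi-Lagrangian cost and only $O(n)$ nodes
with a better one. The questions that we leave open are collected in
Section \ref{s:conclusions}.

\section{Stencils, causality, and bucket width.}
\label{s:setting}

Throughout, $n\ge2$. The letters $K$ and $c$ denote large and small positive
absolute constants, which may change from line to line.
We describe the discretization at one point, placed at the origin, and take
$f=1$. For a general speed all costs and widths at $x$ are divided by $f(x)$.

A \emph{scheme} consists of a finite set of nodes $Z\subset\R^n\setminus\{0\}$,
a list of \emph{modes} $m=(z_1,\dots,z_{|m|})$ made of distinct nodes, and for
each mode a positive continuous cost $C^m$ on the simplex $\Xi_{|m|}$ of
probability vectors. The control $(m,\xi)$ moves to $z_j$ with probability
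$\xi_j$, so its mean displacement is $\xt_\xi=\sum_j\xi_jz_j$.
Given values $W_j$ at the nodes, the value at the origin is $\min_mV^m$, where
\begin{equation}
\label{eq:update}
V^m=\min_{\xi\in\Xi_{|m|}}\bigl\{C^m(\xi)+\xi^TW\bigr\}.
\end{equation}
We call the scheme \emph{consistent} if it satisfies

\smallskip\noindent
$\bullet$ \Assume{1} $C^m(\xi)\ge\|\xt_\xi\|$ for every control;

\noindent
$\bullet$ \Assume{2} for every unit vector $a$, some control has
$\xt_\xi=C^m(\xi)\,a$.

\smallskip\noindent
Thus the mean speed never exceeds one, and speed one is available in every
direction. If the $W_j$ are the values of a linear function $u$, then
$\min_mV^m$ has the sign of $1-\|\nabla u\|$.

\begin{definition}
As in \cite{Vlad}, a mode is \emph{absolutely $\delta$-causal} if, for every $W$
and every minimizer $\xi^*$ in (\ref{eq:update}),
\[
\xi_j^*>0\quad\Longrightarrow\quad V^m>W_j+\delta .
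\]
The \emph{bucket width} $\Delta$ of a scheme is the supremum of those
$\delta\ge0$ for which all its modes are absolutely $\delta$-causal, or zero if
there are none. Its \emph{radius} is $R=\max_{z\in Z}\|z\|$.
\end{definition}

Only $W\ge0$ is considered in \cite{Vlad}. This makes no difference, since a
constant can be added to all $W_j$. A Dial-like method applies with any positive
width below $\Delta$ \cite[Section 3.2]{Vlad}. Dilating the nodes and costs
multiplies $\Delta$ and $R$ by the same factor, so we compare schemes by
$\Delta/R$.

All our schemes are causal for the following reason. The proof removes one
successor and rescales the other probabilities, a device used by Gaspard and
Vladimirsky \cite{GV}.

\begin{lemma}
\label{lem:causal}
Let $\delta>0$, and suppose $C^m(\xi)=\max_{\psi\in\Psi}\xi^T\psi$ for a compact
set $\Psi\subset[\delta,\infty)^{|m|}$. Then $V^m\ge W_j+\delta$ whenever a
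minimizer has $\xi^*_j>0$.
\end{lemma}
\begin{proof}
The formula extends $C^m$ homogeneously to all $\xi\ge0$, and then
$C^m(\xi)+\xi^TW\ge V^m\sum_i\xi_i$. Let $\xi'$ be $\xi^*$ with its $j$-th entry
set to zero. Since $C^m(\xi^*)\ge C^m(\xi')+\delta\xi_j^*$, we get
$V^m\ge(1-\xi^*_j)V^m+\xi^*_j(W_j+\delta)$.
\end{proof}

\subsection{Semi-Lagrangian stencils.}

By a \emph{stencil} we mean a scheme in which every mode is a basis of $\R^n$,
the cones spanned by the modes cover $\R^n$, and $C^m(\xi)=\|\xt_\xi\|$.
Every stencil is consistent. It is \emph{triangulated} if any two of its cones
meet in a common face, as happens around a vertex of a simplicial mesh.
We write $\beta$ for the largest angle between two nodes of one mode and call
the stencil \emph{acute} if $\beta<\pi/2$.
The next lemma is essentially contained in \cite{Vlad}.

\begin{lemma}
\label{lem:beta}
An acute stencil whose shortest node has length $h$ satisfies
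$h\cos\beta\le\Delta\le R\cos\beta$. Any other stencil has $\Delta=0$.
\end{lemma}
\begin{proof}
We have $\|\xt_\xi\|=\max_a\sum_j\xi_j\,a^Tz_j$, where $a$ ranges over the unit
vectors in the cone of the mode. Such an $a$ is a nonnegative combination of the
vectors $z_i/\|z_i\|$ with coefficients summing to at least one.
In the acute case this gives $a^Tz_j\ge h\cos\beta$, and Lemma \ref{lem:causal}
applies.

Conversely, let the nodes $z_1,z_2$ of a mode form the angle $\beta$. Take $\xi$
with all entries positive, $a=\xt_\xi/\|\xt_\xi\|$, and $W_j=-a^Tz_j$. Then $\xi$
is a minimizer and $V^m=0$, so $\delta$-causality requires $\delta<a^Tz_2$.
Letting $\xi_1\to1$ gives $\delta\le\|z_2\|\cos\beta$.
\end{proof}

Rescaling all nodes to unit length does not change the cones. For stencils,
maximizing $\Delta/R$ is therefore the same as maximizing $\cos\beta$.

\begin{observ}
\label{obs:extract}
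Let $Z$ be a finite set of nonzero vectors. Suppose every vector of $\R^n$ is a
nonnegative combination of elements of $Z$ with pairwise angles at most
$\beta_0$. Then some stencil with nodes in $Z$ has $\beta\le\beta_0$.
\end{observ}

Indeed, Carath\'eodory's theorem lets us use linearly independent elements.
The finitely many cones with fewer than $n$ generators are nowhere dense.
The union of the others is closed, so it is all of $\R^n$.

\subsection{Upper bounds on the bucket width.}

Let $\dall(n,N)$ be the supremum of $\Delta/R$ over consistent schemes in $\R^n$
with at most $N$ nodes. Let $\dSL(n,N)$ be the same supremum over stencils.
We use the following theorem of B\'ar\'any and F\"uredi, Carl and Pajor, and
Gluskin \cite{BF,CP,Glu}. The convex hull of $N\ge2n$ points in the unit ball
occupies at most a fraction $\bigl(K\log(N/n)/n\bigr)^{n/2}$ of the ball's volume.
In particular, if this hull contains a ball of radius $r$, then
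\begin{equation}
\label{eq:inradius}
r^2\le K\log(N/n)/n .
\end{equation}

\begin{theorem}
\label{thm:upper}
For $N\ge2n$,
\[
\dall(n,N)\le\min\Bigl\{1,\,K\sqrt{\frac{\log(N/n)}{n}}\Bigr\},\qquad
\dSL(n,N)\le\min\Bigl\{1,\,K\,\frac{\log(N/n)}{n}\Bigr\}.
\]
Moreover, every acute stencil has at least $3n-1$ nodes and at least $2^n$ modes.
\end{theorem}
\begin{proof}
Consider a consistent scheme with $\Delta>0$. Fix a unit vector $a$ and let
$W_j=-a^Tz_j$. By \Assume{1} every control has a nonnegative value in
(\ref{eq:update}), and the control from \Assume{2} has value zero.
Causality at this minimizer gives
\begin{equation}
\label{eq:support}
\max_{z\in Z}a^Tz\ge\Delta\qquad\text{for every unit vector }a.
\end{equation}
So the convex hull of $Z$ contains the ball of radius $\Delta$, and the first
bound follows from (\ref{eq:inradius}).

Now consider an acute stencil with unit nodes. Every unit vector has the form
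$a=\xt_\xi/\|\xt_\xi\|$, and
\[
\max_ja^Tz_j\ \ge\ \|\xt_\xi\|
=\Bigl(\sum_{i,j}\xi_i\xi_j\,z_i^Tz_j\Bigr)^{1/2}\ \ge\ \sqrt{\cos\beta}.
\]
Thus (\ref{eq:inradius}) holds with $r^2=\cos\beta$, which gives the second bound.

Choose $a\ne0$ orthogonal to $n-1$ of the nodes. All $n$ nodes of a mode whose
cone contains $a$ satisfy $a^Tz>0$. Likewise $n$ nodes satisfy $a^Tz<0$. This
accounts for $3n-1$ nodes.

Finally, the Gram matrix $G$ of a mode has unit diagonal and nonnegative entries.
Hence $\det G\le1$, and $t^TGt\ge\|t\|^2$ for $t\ge0$. The standard Gaussian
measure of the cone is
$(2\pi)^{-n/2}\sqrt{\det G}\int_{t\ge0}e^{-t^TGt/2}\,dt\le2^{-n}$.
\end{proof}

\begin{remark}[\emph{Small causal stencils: prior work}]
\label{rem:prior}
Criteria for the $\delta$-causality of a given stencil were developed further by
Alton and Mitchell \cite{AM} and by Gaspard and Vladimirsky \cite{GV}; see also
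the ``update gaps'' of Potter and Cameron \cite{PC}.
Mirebeau \cite{Mir} and Mirebeau and Desquilbet \cite{MD} bounded the size of
causal stencils in low dimensions as the anisotropy grows.
Another line of work drops the causality requirement and solves the discrete
equations only approximately \cite{YBS,MM}.

For growing $n$, the closest work that we know belongs to combinatorial topology.
A centrally symmetric acute triangulated stencil yields a triangulation of the
projective space $\R P^{n-1}$. Adiprasito, Avvakumov and Karasev \cite{AAK}
triangulated that space with $e^{O(\sqrt n\log n)}$ vertices. The main ingredient
is an acute subdivision of the positive orthant, and its reflections in the
coordinate hyperplanes form an acute stencil with $e^{O(\sqrt n\log n)}$ nodes.
Dial's method does not need central symmetry, and we do not impose it.
\end{remark}

\section{Acute stencils of polynomial size.}
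\label{s:acute}

The $2n$ coordinate directions give $\beta=\pi/2$. By Theorem \ref{thm:upper},
no perturbation of them is acute. We need a way to make many inner products
slightly positive while the nodes still surround the origin.
Both constructions in this section obtain it from a graph Laplacian.
Call two sets of vertices \emph{separated} if they are disjoint and no edge
joins them.

\begin{observ}
\label{obs:Q}
Let $L$ be the Laplacian of a graph on $\ell$ vertices, and let $\gamma>0$ be at
most its second smallest eigenvalue. Then
\[
Q=L-\gamma I+\frac{\gamma}{\ell}\,\one\one^T
\]
is positive semidefinite and $Q\one=0$. If $g$ and $g'$ have separated supports,
then
\begin{equation}
\label{eq:separated}
g^TQg'=\frac{\gamma}{\ell}\,(\one^Tg)(\one^Tg').
\end{equation}
\end{observ}

This holds because $Q=L-\gamma I$ on $\one^\perp$, and $g^T(L-\gamma I)g'=0$ for
separated supports. Matrices like $L-\gamma I$, with one negative eigenvalue, and
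the associated Gram representations are familiar from the theory of the Colin de
Verdi\`ere invariant \cite{KLV}.

\subsection{A triangulated stencil from a cycle.}

Let $\ell=n+3$ and $\theta=2\pi/\ell$. Consider the regular polygon with vertices
$P_k=(\cos k\theta,\sin k\theta)$. Its boundary cycle has Laplacian eigenvalues
$2-2\cos j\theta$, and we apply Observation \ref{obs:Q} with
$\gamma=2-2\cos\theta$. The inequality $Q\succeq0$ is then the discrete Wirtinger
inequality \cite{FTT}. The kernel of $Q$ is spanned by $1$, $\cos k\theta$ and
$\sin k\theta$, so it consists of the restrictions of affine functions to the
vertices. Thus $Q$ makes
\[
H=\{\text{functions on the vertices}\}\,/\,\{\text{affine functions}\}
\]
a Euclidean space of dimension $n$. We identify it isometrically with $\R^n$.

A diagonal $d$ of the polygon splits the other $\ell-2$ vertices into two
nonempty separated arcs $S$ and $S'$, which we call its \emph{sides}.
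The \emph{hinge} $g_S$ is the function equal to the distance from the line
through $d$ in the half-plane containing $S$, and to zero in the other half-plane.
The difference $g_S-g_{S'}$ is affine. So both hinges define the same vector
$z_d\in H$. The $n(n+3)/2$ vectors $z_d$ are our nodes.
The modes are the triangulations of the polygon, each consisting of $n$ diagonals.

The resulting cones form the secondary fan of Gelfand, Kapranov and Zelevinsky
\cite[Chapter 7]{GKZ}. We recall why they fit together.

\begin{lemma}
\label{lem:fan}
Every vector of $H$ has exactly one representation $\sum_{d\in D}t_dz_d$ in which
$D$ is a set of pairwise noncrossing diagonals and all $t_d>0$.
Consequently the modes above form a triangulated stencil.
\end{lemma}
\begin{proof}
Given a function $g$ on the vertices, let $G$ be the largest convex function on
the polygon with these vertex values. Its graph is the lower convex hull of the
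points $(P_k,g(P_k))$. So $G$ is piecewise affine, and its creases form a set $D$
of noncrossing diagonals. For each $d\in D$, subtract the positive multiple of a
hinge of $d$ that cancels the jump of the normal derivative across $d$.
This does not affect the other jumps. The remainder is affine, which proves
existence.

Conversely, any such representation gives a convex function $G'$, a sum of hinges
and an affine function, that agrees with $g$ at the vertices. Then $G'\le G$ by
maximality. Also $G'\ge G$, since $G'$ is affine on each cell cut out by its
diagonals and agrees with $G$ at the corners of that cell.
Hence $G'=G$, which determines $D$ and the $t_d$.

Uniqueness implies that each mode is linearly independent and that two cones meet
in the cone of their common nodes.
\end{proof}

\begin{theorem}
\label{thm:assoc}
For every $n\ge2$ there is an acute triangulated stencil in $\R^n$ with
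$n(n+3)/2$ nodes, fewer than $4^{n+1}$ modes, and
\[
\cos\beta=\frac{1-\cos\theta}{1+(n+2)\cos\theta},\qquad\theta=\frac{2\pi}{n+3}.
\]
\end{theorem}
\begin{proof}
The number of triangulations of the polygon is the Catalan number
$\frac1{n+2}\binom{2n+2}{n+1}<4^{n+1}$. It remains to compute the angles.
For a side $S$, put $s(S)=\sum_kg_S(P_k)>0$.
Representing $z_d$ once by $g_S$ and once by $g_{S'}$, we get from
(\ref{eq:separated})
\[
\|z_d\|^2=\frac\gamma\ell\,s(S)\,s(S').
\]
Let $d$ and $e$ be distinct noncrossing diagonals. Let $S$ be the side of $d$
facing away from $e$, and $T$ the side of $e$ facing away from $d$.
Then $T\subset S'$, so $S$ and $T$ are separated. This is true even if $d$ and $e$
share an endpoint. By (\ref{eq:separated}), the inner product of $z_d$ and $z_e$
is $\frac\gamma\ell s(S)s(T)$. Therefore
\begin{equation}
\label{eq:cos}
\cos\angle(z_d,z_e)=\sqrt{\frac{s(S)}{s(S')}\cdot\frac{s(T)}{s(T')}}\ >\ 0 .
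\end{equation}

To find the smallest value of (\ref{eq:cos}), let $\nu$ be the unit normal to $d$
pointing toward $S$, and let $\omega=(|S|+1)\theta/2\in[\theta,\pi-\theta]$.
Then $g_S(P)-g_{S'}(P)=\nu^TP-\cos\omega$. Summing over the vertices gives
$s(S')=s(S)+\ell\cos\omega$.
If $|S|=1$, then $s(S)=1-\cos\theta$. If $|S|\ge2$, the vertex closest to $\nu$
already contributes at least
\[
\cos\tfrac\theta2-\cos\tfrac{3\theta}2
=2\sin\theta\sin\tfrac\theta2\ \ge\ 2\sin^2\tfrac\theta2=1-\cos\theta .
\]
Since $\cos\omega\le\cos\theta$ and $\cos\theta>0$,
\[
\frac{s(S')}{s(S)}\ \le\ 1+\frac{\ell\cos\theta}{1-\cos\theta}
=\frac{1+(n+2)\cos\theta}{1-\cos\theta},
\]
with equality when $|S|=1$. There are noncrossing diagonals with $|S|=|T|=1$,
so the formula for $\cos\beta$ follows from (\ref{eq:cos}).
\end{proof}

\begin{example}
For $n=2$ the nodes form a regular pentagon, and five nodes are necessary by
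Theorem \ref{thm:upper}. For $n=3$ there are $9$ nodes and $14$ modes, and
$\cos\beta=1/7$. After normalization, six of the nodes form a triangular prism
with bases at heights $\pm\sqrt{3/7}$. The other three are the outer normals of
its rectangular faces.
\end{example}

\begin{remark}[\emph{An associahedron with obtuse dihedral angles}]
The secondary fan of a polygon is the normal fan of an associahedron \cite{GKZ}.
Theorem \ref{thm:assoc} thus gives a simple $n$-polytope with $n(n+3)/2$ facets
and all dihedral angles obtuse. Leung and Reiner \cite{LR} call such polytopes
obtuse in codimension one. The new ingredient here is the choice of inner product.
It was suggested by Riera's formula \cite{Rie}, by which the length gradients of
disjoint closed geodesics have a positive Weil--Petersson product.
\end{remark}

Strict acuteness survives rounding. This gives a version on the integer grid,
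valid also when the cost of a displacement $v$ is an anisotropic norm $\|Av\|$.
The substitution $z\mapsto Az$ reduces that case to the isotropic one.

\begin{corollary}
\label{cor:lattice}
Suppose $\|v\|\le\|Av\|\le\Upsilon\|v\|$ for all $v\in\R^n$. There is a set
$Z\subset\mathbb{Z}^n$ of at most $n(n+3)/2$ vectors, of length at most
$K\Upsilon n^{7/2}$, such that $AZ$ is the node set of an acute stencil
(whose cones may overlap).
\end{corollary}
\begin{proof}
Normalize the nodes $z_d$ of Theorem \ref{thm:assoc}. Put
$b=\cos\beta\ge cn^{-3}$ and $\lambda=2\Upsilon\sqrt n/b$.
Round $\lambda A^{-1}z_d$ to an integer vector $w_d$ and let $z_d'=Aw_d/\lambda$.
Then $\|z'_d-z_d\|\le b/4$ and $\|w_d\|\le2\lambda$. Within a mode, the inner
products of the $z_d'$ are at least $b-b/2-b^2/16>0$.

By Lemma \ref{lem:fan}, $\Phi(\sum t_dz_d)=\sum t_dz_d'$ defines a continuous map
on $\R^n$. Since $\|\sum t_dz_d\|\ge\sqrt b\,\sum t_d$ on each cone, we have
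$\|\Phi(x)-x\|\le\|x\|/4$. For any $y$, the map $x\mapsto y+x-\Phi(x)$ sends the
ball of radius $2\|y\|$ into itself. By Brouwer's theorem $\Phi$ is onto, and
Observation \ref{obs:extract} completes the proof.
\end{proof}

\subsection{Optimal overlapping stencils from expanders.}

The cosine in Theorem \ref{thm:assoc} is of order $\gamma/\ell$, and a cycle has
$\gamma$ of order $\ell^{-2}$. We now replace the cycle by an expander, for which
$\gamma$ is a constant. Adjacent vertices still have negative inner products.
To offset them we attach a block of additional coordinates to every edge.

\begin{lemma}
\label{lem:net}
For $r\ge1$ there is a set of at most $(17r)^d$ points in $\R^d$ such that every
$v$ with $\|v\|\le r$ is a convex combination of those points that lie within
distance $1$ of $v$.
\end{lemma}
\begin{proof}
Take a $\frac14$-net of the ball of radius $r+1$ with at most $(8r+9)^d$ points.
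For any unit vector $a$, a net point $z$ within $\frac14$ of $v+a/2$ satisfies
$\|z-v\|\le1$ and $a^T(z-v)>0$. So no hyperplane separates $v$ from the net points
near it.
\end{proof}

There is an absolute constant $\gamma\in(0,1]$ such that, for every even
$\ell\ge4$, some simple $3$-regular graph on $\ell$ vertices has second smallest
Laplacian eigenvalue at least $2\gamma$. For large $\ell$ a random graph has this
property \cite{Fri}. For the finitely many remaining $\ell$ any connected graph
will do.

Let $k\ge1$ be an integer with $n>10k$, and take such a graph with
$\ell=2\lfloor n/(5k)\rfloor$ vertices. The matrix $Q$ of Observation \ref{obs:Q}
satisfies $Q\succeq\gamma I$ on $\one^\perp$. It is therefore the Gram matrix of
vectors $u_1,\dots,u_\ell$ spanning a space $H_0$ of dimension $\ell-1$. We have
$\sum_iu_i=0$ and $2\le\|u_i\|^2\le3$, and for $i\neq j$
\begin{equation}
\label{eq:u}
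u_i^Tu_j\ge-1\ \text{ if $i,j$ are adjacent},\qquad
u_i^Tu_j=\gamma/\ell\ \text{ otherwise}.
\end{equation}
There are $3\ell/2$ edges, and $k\le(n-\ell+1)/(3\ell/2)\le4k$.
So we can choose an orthogonal decomposition with one block for each edge $e$:
\[
\R^n=H_0\oplus\bigoplus_eH_e,\qquad k\le\dim H_e\le4k .
\]
Every $x\in\R^n$ is uniquely written as
\[
x=\sum_is_i(x)\,u_i+\sum_ex_e,\qquad\sum_is_i(x)=0,\quad x_e\in H_e .
\]
Since $\|x\|^2\ge\gamma\sum_is_i(x)^2$, each linear functional $s_i$ has norm at
most $\gamma^{-1/2}$. We call $x$ \emph{balanced} if
\[
|s_i(x)|\le1\ \text{ for all }i,\qquad20\le\|x_e\|\le1000\ \text{ for all }e .
\]

\begin{lemma}
\label{lem:balanced}
There is a set $Z_0$ of at most $ne^{Kk}$ nonzero vectors such that every balanced
$x$ is a nonnegative combination of elements of $Z_0$ whose pairwise angles have
cosines at least $ck/n$.
\end{lemma}
\begin{proof}
The space $F_i=\R u_i\oplus\bigoplus_{e\ni i}H_e$ has dimension at most $12k+1$.
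Apply Lemma \ref{lem:net} with $r=1000$ in each $F_i$, and let $Z_0$ consist of
all the resulting nonzero points. For a balanced $x$, put
\[
v_i=\bigl(3+s_i(x)\bigr)u_i+\frac12\sum_{e\ni i}x_e\ \in F_i .
\]
Then $\sum_iv_i=x$, because $\sum_iu_i=0$ and each edge has two ends.
Also $10\le\|v_i\|\le1000$. Write each $v_i$ as a convex combination of points
$z\in Z_0\cap F_i$ with $\|z-v_i\|\le1$. Such a point has the form
\[
z=t\,u_i+\sum_{e\ni i}y_e,\qquad1\le t\le5,\qquad\|y_e-x_e/2\|\le1 .
\]

Let $z$ and $z'$ be points used for $v_i$ and $v_j$. Note that two vectors within
distance $1$ of a vector of length $\rho\ge10$ have inner product at least
$\rho^2-2\rho-1\ge79$. There are three cases.
\begin{itemize}
\item If $i=j$, then $z^Tz'\ge79$.
\item If an edge $e$ joins $i$ and $j$, then
$z^Tz'=tt'\,u_i^Tu_j+y_e^Ty_e'\ge-25+79$ by (\ref{eq:u}).
\item Otherwise $z$ and $z'$ share no edge block, and
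$z^Tz'=tt'\gamma/\ell\ge\gamma/\ell$.
\end{itemize}
All these points have length at most $1001$, and $\ell\le n/k$.
\end{proof}

\begin{lemma}
\label{lem:rotations}
There is an absolute constant $K_0\ge1$ with the following property.
If $k\ge K_0\log n$, then there are at most $Kn^2$ orthogonal maps such that every
$x\ne0$ is sent by one of them to a positive multiple of a balanced vector.
\end{lemma}
\begin{proof}
Let $g$ be a standard Gaussian vector in $\R^n$. By the usual normal and
chi-square tail bounds, each of the at most $3n$ conditions
\[
\tfrac12\sqrt n\le\|g\|\le2\sqrt n,\qquad
\tfrac12\sqrt k\le\|g_e\|\le4\sqrt k,\qquad
|s_i(g)|\le\tfrac1{400}\sqrt k
\]
fails with probability at most $2e^{-ck}$. If $K_0$ is large, all of them hold
with probability at least $1/2$.
The point $x=\rho g/\|g\|$ is uniform on the sphere of radius
$\rho=100\sqrt{n/k}$. Under these conditions it satisfies
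$25\le\|x_e\|\le800$ and $|s_i(x)|\le1/2$. Every point within distance
$\sqrt\gamma/2$ of such an $x$ is balanced.

This sphere has a $(\sqrt\gamma/2)$-net of size at most $(Kn)^n$.
Take $q$ independent uniformly random orthogonal maps, where $q$ is the least
integer with $2^q>(Kn)^n$. For a fixed net point, the probability that none of its
images satisfies the above inequalities for $x$ is at most $2^{-q}$.
By the union bound, some choice of the maps works for all net points, and hence
for the entire sphere.
\end{proof}

\begin{theorem}
\label{thm:overlap}
There are absolute constants $K,c>0$ such that, for all $n\ge2$ and $N\ge n^K$,
\[
c\,\min\Bigl\{1,\frac{\log N}n\Bigr\}\ \le\ \dSL(n,N)\ \le\
K\min\Bigl\{1,\frac{\log N}n\Bigr\}.
\]
\end{theorem}
\begin{proof}
The upper bound is in Theorem \ref{thm:upper}. We claim that for every integer
$k\ge K_0\log n$ there is a stencil with at most $e^{K_1k}$ nodes and
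$\cos\beta\ge c\min\{1,k/n\}$, where $K_1$ is absolute.

If $n\le10k$, apply Lemma \ref{lem:net} in $\R^n$ with $r=10$. This gives at most
$170^n$ points, and every vector of length $10$ is a convex combination of some of
them with pairwise angles below $\pi/3$.
If $n>10k$, take the preimages of $Z_0$ under the maps of
Lemma \ref{lem:rotations}. There are at most $Kn^3e^{Kk}\le e^{K_1k}$ of them,
and Lemma \ref{lem:balanced} applies to every direction.
In both cases Observation \ref{obs:extract} gives the claim.

Now let $k=\lfloor(\log N)/K_1\rfloor$. This is at least $K_0\log n$ when
$N\ge n^K$ with $K$ large. Normalize the nodes and apply Lemma \ref{lem:beta}.
\end{proof}

\section{Schemes with general transition costs.}
\label{s:general}

A stencil charges the exact distance $\|\xt_\xi\|$ for every control.
The bound $\Delta\le R\cos\beta$ comes from controls near the corners of a mode.
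But \Assume{2} asks for only one exactly priced control per direction, and the
others may be overcharged. We use this freedom to attain the first bound of
Theorem \ref{thm:upper}.

\subsection{A causal cost and a criterion for its consistency.}

Fix nodes $z_1,\dots,z_N$ and a number $\delta>0$, and put all the nodes in one
mode. The semi-Lagrangian cost is $\max_{\|p\|\le1}\sum_j\xi_j\,p^Tz_j$.
Lemma \ref{lem:causal} suggests replacing $p^Tz_j$ by $\max\{\delta,p^Tz_j\}$.
To keep the maximization concave, we relax $p$ to a pair of first and second
moments, ranging over the compact convex set
\[
\mathcal P=\bigl\{(\mu,X)\ \big|\ \mu\in\R^n,\ X=X^T\succeq\mu\mu^T,\ \tr X\le1\bigr\}.
\]
On this set define
\[
D_j=z_j^TXz_j-2\delta\,\mu^Tz_j+\delta^2,\qquad
\psi_j=\tfrac12\bigl(\mu^Tz_j+\delta+\sqrt{D_j}\bigr).
\]
The expression $\psi_j$ is Scarf's bound \cite{Sca} on $\E\max\{\delta,p^Tz_j\}$
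for a random $p$ with these moments. Our cost is
\begin{equation}
\label{eq:cost}
C(\xi)=\max_{(\mu,X)\in\mathcal P}\ \sum_j\xi_j\,\psi_j(\mu,X).
\end{equation}
Since $D_j\ge(\mu^Tz_j-\delta)^2$, we have $\psi_j\ge\max\{\delta,\mu^Tz_j\}$.
So \Assume{1} holds, and $\Delta\ge\delta$ by Lemma \ref{lem:causal}.

Each $\psi_j$ is concave, and the minimax theorem turns the update
(\ref{eq:update}) into
\[
V=\max_{(\mu,X)\in\mathcal P}\ \min_j\bigl\{W_j+\psi_j(\mu,X)\bigr\}.
\]
Replacing $\sqrt{D_j}$ by a variable $r_j$ with $r_j^2\le D_j$ makes this a
semidefinite program of size polynomial in $n$ and $N$.
Only \Assume{2} depends on the choice of nodes.

\begin{lemma}
\label{lem:certificate}
Suppose that

\smallskip\noindent
\Assume{3} for every unit vector $a$ there are weights $w_j\ge0$, vanishing unless
$a^Tz_j\ge4\delta$, such that $B=\sum_jw_jz_jz_j^T$ satisfies $Ba=a$ and
$B\preceq\frac32I$.

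\smallskip\noindent
Then the scheme with cost (\ref{eq:cost}) is consistent and has $\Delta\ge\delta$.
\end{lemma}
\begin{proof}
Put $a_j=a^Tz_j$ and $\xi_j=w_ja_j\ge0$. Then $\sum_j\xi_jz_j=Ba=a$.
By homogeneity and \Assume{1}, it suffices to show that $\sum_j\xi_j\psi_j\le1$
on $\mathcal P$. The matrix
\[
Y=X-\mu a^T-a\mu^T+aa^T\ \succeq\ (\mu-a)(\mu-a)^T
\]
is positive semidefinite, and $\tr Y\le2-2\mu^Ta$.
If $w_j>0$, then $b_j=a_j-\delta\ge\frac34a_j>0$.
The inequality $\sqrt{D_j}\le(D_j+b_j^2)/(2b_j)$ gives
\[
\psi_j-\mu^Tz_j\ \le\ \frac{D_j-2b_j(\mu^Tz_j-\delta)+b_j^2}{4b_j}
=\frac{z_j^TYz_j}{4b_j}\ \le\ \frac{z_j^TYz_j}{3a_j}.
\]
Multiplying by $\xi_j$ and summing,
\[
\sum_j\xi_j\psi_j\ \le\ \mu^Ta+\tfrac13\tr(BY)\ \le\ \mu^Ta+\tfrac12\tr Y\ \le\ 1 .
\qedhere
\]
\end{proof}

\subsection{Random nodes.}

Let $z_1,\dots,z_N$ be independent copies of a random vector $\zeta\in\R^n$ with
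independent coordinates. We consider two distributions for the coordinates:
the standard normal one, and the \emph{ternary} one of Achlioptas \cite{Ach},
which takes the values $-\sqrt3,0,\sqrt3$ with probabilities
$\frac16,\frac23,\frac16$. The ternary moments agree with the normal ones up to
order five and never exceed them. So in both cases, for every unit vector $v$,
\begin{equation}
\label{eq:moments}
\E(v^T\zeta)^4=3,\qquad\E(v^T\zeta)^8\le105 .
\end{equation}
Fix $\tau>0$, and let $\chi_a(z)$ be the indicator of $\{a^Tz\ge\tau\}$.

We use three standard facts.
\begin{enumerate}
\item
A family of sets defined by at most two polynomial inequalities of degree at most
two in $d$ real parameters has VC dimension at most $Kd$ \cite{GJ}.
\item
For a family of VC dimension $d$, the largest difference between the frequency of
a set in a sample of size $N$ and its probability has expectation at most
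$K\sqrt{d/N}$ \cite[Theorem 8.3.23]{Ver}.
\item
An $s\times n$ matrix with independent normal or ternary entries has norm at most
$K(\sqrt s+\sqrt n+t)$ with probability at least $1-2e^{-t^2}$
\cite[Theorem 4.4.5]{Ver}.
\end{enumerate}

\begin{lemma}
\label{lem:uniform}
Let $N\ge Kn$. With probability at least $3/4$ the following holds for all unit
vectors $a,v,v'$. The sample means of $\chi_a(z)(v^Tz)(v'^Tz)$ and of its absolute
value are within $K(n/N)^{1/4}$ of their expectations.
\end{lemma}
\begin{proof}
Since $v$ can be replaced by $-v$, it suffices to treat the positive parts
$\phi(z)=\chi_a(z)\bigl((v^Tz)(v'^Tz)\bigr)_+$.
By the first two facts, with probability at least $7/8$ all sets $\{\phi>t\}$ and
$\{(v^Tz)^2>t\}$, $t\ge0$, have frequencies within $\rho=K\sqrt{n/N}$ of their
probabilities. We may assume $n/N\le\rho\le1/5$.

Let $T=\rho^{-1/2}$. Integrating over $t\in[0,T]$ shows that the sample mean of
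$\min\{\phi,T\}$ is within $\rho T=\sqrt\rho$ of its expectation. For the remainder,
\[
(\phi-T)_+\le\bigl((v^Tz)^2-T\bigr)_++\bigl((v'^Tz)^2-T\bigr)_+ .
\]
By (\ref{eq:moments}), each term on the right has expectation at most
$3/T=3\sqrt\rho$ and is nonzero with probability at most $3/T^2=3\rho$.
It is therefore nonzero at no more than $s=\lceil4\rho N\rceil$ sample points.

There are at most $(eN/s)^s\le\rho^{-s}$ index sets $J$ of size $s$.
Apply the third fact to each of them with $t^2=s\log(1/\rho)+3$.
With probability at least $7/8$, all such $J$ and all unit $v$ satisfy
\[
\sum_{j\in J}(v^Tz_j)^2\le Ks\log(1/\rho)\le KN\sqrt\rho .
\]
So the sample mean of the remainder is also at most $K\sqrt\rho$.
\end{proof}

\begin{lemma}
\label{lem:sample}
Let $\overline M_a=\E\,\chi_a(\zeta)\zeta\zeta^T$. Suppose there are numbers
$\alpha$ and $0<\varepsilon\le\min\{\alpha,1\}$ such that, for all unit $a$ and $v$,
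\[
\Assume{4}\qquad
\|\overline M_a\|\le\alpha,\qquad
\|\overline M_aa-\alpha a\|\le\varepsilon/8,\qquad
\E\,\chi_a(\zeta)\,(a^T\zeta)\,|v^T\zeta|\ge\varepsilon .
\]
If $N\ge Kn\varepsilon^{-4}$, then with probability at least $3/4$ the sample
satisfies \Assume{3} with $\delta=\tau/4$.
\end{lemma}
\begin{proof}
For large $K$ the error in Lemma \ref{lem:uniform} is at most $\varepsilon/16$.
The matrix $M_a=\frac1N\sum_j\chi_a(z_j)z_jz_j^T$ then satisfies
$\|M_a\|\le\frac{17}{16}\alpha$ and
$\|M_aa-\alpha a\|\le\frac3{16}\varepsilon$. The compact convex set
\[
\Bigl\{\frac1N\sum_j\sigma_j\,\chi_a(z_j)(a^Tz_j)\,z_j\ \Big|\ |\sigma_j|\le\tfrac14\Bigr\}
\]
has support function at least
$\frac14\cdot\frac{15}{16}\varepsilon>\frac3{16}\varepsilon$ in every unit direction.
It therefore contains $\alpha a-M_aa$. With the corresponding $\sigma_j$, set
\[
w_j=\frac{(1+\sigma_j)\,\chi_a(z_j)}{\alpha N}.
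\]
Then $Ba=a$ and $B\preceq\frac54\cdot\frac{17}{16}I\preceq\frac32I$.
\end{proof}

Zero vectors in the sample receive no weight and can be discarded.
Repeated vectors can be merged by adding their weights.

\begin{theorem}
\label{thm:general}
There are absolute constants $K,c>0$ such that, for all $n\ge2$ and $N\ge Kn$,
\[
c\,\min\Bigl\{1,\sqrt{\frac{\log(N/n)}n}\Bigr\}\ \le\ \dall(n,N)\ \le\
K\min\Bigl\{1,\sqrt{\frac{\log(N/n)}n}\Bigr\}.
\]
The lower bound is achieved by a single mode with the cost (\ref{eq:cost}).
\end{theorem}
\begin{proof}
The upper bound is in Theorem \ref{thm:upper}. For the lower bound, use normal
coordinates and $\tau^2=\frac1{24}\log(N/n)$, so that $\tau\ge1$ when $K$ is large.
Let $g$ be a standard normal variable, and put
\[
q=\Pr(g\ge\tau)\ge\frac{e^{-(\tau+1)^2/2}}{\sqrt{2\pi}}\ge e^{-3\tau^2},\qquad
\alpha=\E\,g^2\,\one_{\{g\ge\tau\}}\ge q .
\]
By rotational invariance, $\overline M_a=\alpha\,aa^T+q\,(I-aa^T)$.
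This gives the first two conditions in \Assume{4}.

Let $\omega$ be the angle between $a$ and $v$. Conditionally on $a^T\zeta=t\ge1$,
the variable $v^T\zeta$ is distributed as $t\cos\omega+g\sin\omega$. Its mean
absolute value is at least
$\max\{|\cos\omega|,\sqrt{2/\pi}\,\sin\omega\}\ge\frac12$.
So \Assume{4} holds with $\varepsilon=q/2$.

Since $\varepsilon^{-4}\le16\sqrt{N/n}$, Lemma \ref{lem:sample} applies once $N/n$
exceeds an absolute constant. With probability at least $1/2$ we also have
$R^2\le K(n+\log N)$. Some sample has both properties, and
Lemma \ref{lem:certificate} gives
\[
\frac\Delta R\ \ge\ \frac{\tau}{4R}\ \ge\ c\,\sqrt{\frac{\log(N/n)}{n+\log N}} .
\]
It remains to note that $\log N\le n+\log(N/n)$.
\end{proof}

\begin{theorem}
\label{thm:grid}
For every $n\ge2$ and $h>0$ there is a consistent single-mode scheme with at most
$Kn$ nodes, all in $\{-h,0,h\}^n$, and with $\Delta\ge h/700$.
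Every consistent scheme with nodes in $\{-h,0,h\}^n$ has $\Delta\le h$.
\end{theorem}
\begin{proof}
The second statement is (\ref{eq:support}) for a coordinate vector $a$.
For the first, scale so that $h=\sqrt3$, and use ternary coordinates with
$\tau=1/100$. Since $\zeta$ is symmetric,
$\overline M_a=\frac12\E\,\one_{\{|a^T\zeta|\ge\tau\}}\zeta\zeta^T$.
As $\E\zeta\zeta^T=I$, this gives $\|\overline M_a\|\le\frac12$ and
\[
\|\overline M_aa-\tfrac12a\|
=\tfrac12\bigl\|\E\,\one_{\{|a^T\zeta|<\tau\}}(a^T\zeta)\,\zeta\bigr\|
\le\frac\tau2=\frac1{200}.
\]
Let $\eta=(a^T\zeta)(v^T\zeta)$. Moments of order four are the same as in the
normal case, so $\E\eta^2=1+2(a^Tv)^2\ge1$. By (\ref{eq:moments}) and the
Cauchy--Schwarz inequality, $\E\eta^4\le105$. H\"older's inequality
$\E\eta^2\le(\E|\eta|)^{2/3}(\E\eta^4)^{1/3}$ now gives $\E|\eta|\ge105^{-1/2}$.
Hence
\[
\E\,\chi_a(\zeta)(a^T\zeta)|v^T\zeta|
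=\tfrac12\E\,\one_{\{|a^T\zeta|\ge\tau\}}|\eta|
\ \ge\ \tfrac12\bigl(105^{-1/2}-\tau\bigr)\ >\ \frac1{25}.
\]
So \Assume{4} holds with $\alpha=1/2$ and $\varepsilon=1/25$.
Lemmas \ref{lem:sample} and \ref{lem:certificate} give a scheme with at most $Kn$
nodes and $\Delta\ge1/400=h/(400\sqrt3)>h/700$.
\end{proof}

\section{Conclusions.}
\label{s:conclusions}

A Dial-like method for the Eikonal equation does not need exponentially many
neighbors. Quadratically many suffice for a triangulated stencil, and linearly
many suffice if the transition cost may be changed. We determined the best ratio of
bucket width to radius, up to absolute constants, for overlapping stencils with
$N\ge n^K$ nodes and for general consistent schemes with $N\ge Kn$ nodes.
Where both results apply, the second ratio is of the order of the square root of
the first.

Apart from Theorem \ref{thm:assoc} and Corollary \ref{cor:lattice}, our
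constructions are probabilistic and have large constants. They describe what the
causality conditions of \cite{Vlad} permit, and we do not claim that they speed up
computations in two or three dimensions. Acute stencils always have exponentially
many modes, and we do not know how to minimize over the modes of
Section \ref{s:acute} in polynomial time.

Two gaps remain. The least number of nodes in an acute stencil lies between $3n-1$
and $n(n+3)/2$, and we have not determined its order of growth.
For triangulated stencils of polynomial size we obtain $\cos\beta$ of order
$n^{-3}$, while the upper bound is of order $(\log n)/n$. It would be interesting
to know whether overlaps are necessary to reach that bound.

\end{document}
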